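# Can Local Search Diagonalize Commuting Matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint diagonalization by local search is a standard step in source separation and tensor decomposition, and in practice it finds the global optimum. Whether it must do so when the matrices commute exactly has remained open. We show that it need not. We construct commuting projections with a unique common eigenbasis whose off-diagonal loss has a nondegenerate local minimizer that is almost uncorrelated with every eigenvector. This minimizer traps the Jacobi method. On a related family, gradient flow from a uniformly random start fails with probability exponentially close to one. The same construction shows that the benign landscape of $\ell_4$ dictionary learning and varimax rotation relies on independence: it is destroyed by a vanishing perturbation of the support distribution. It survives when the total correlation of each atom with the others is below a constant.

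## 1 Introduction

Many unsupervised methods recover a hidden orthonormal basis by making several matrices as diagonal as possible. Examples are JADE (Cardoso and Souloumiac, 1993), SOBI (Belouchrani et al., 1997), and tensor factorization through matrix projections (Kuleshov et al., 2015). They minimize the sum of squared off-diagonal entries, usually by Jacobi rotations (Cardoso and Souloumiac, 1996).

This loss is nonconvex, and its global behavior is unclear even without noise. Bunse-Gerstner et al. (1993) proved local quadratic convergence of a Jacobi method for commuting pairs and left global convergence open. Kuleshov et al. (2015), who use larger families, record the question as open and rely on experiments.

The same function arises in dictionary learning by $\ell_4$ maximization (Zhai et al., 2020) and in varimax rotation (Kaiser, 1958). For i.i.d. sparse coefficients it reduces to the entrywise $\ell_4$ norm on the orthogonal group. The existence of spurious maxima in that case was listed as open by Shen et al. (2020), and there are now known to be none (Liu et al., 2024–2026; Jin, 2026). One might therefore expect every identifiable commuting family to have a benign landscape.

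**Paper contributions.** We show that this is false.

- Joint diagonalization of commuting matrices has nondegenerate spurious local minimizers, at which all but a vanishing fraction of the squared norm is off the diagonal (Theorem 1).
- The $\ell_4$ landscape is benign when support correlations are summably small. It can nevertheless have spurious maximizers within vanishing total variation distance of the i.i.d. model (Theorem 2).
- These points trap the standard algorithms on open sets and persist under noise (Proposition 1). Random initialization does not rescue gradient flow (Theorem 3).

**Relation to existing analyses of joint diagonalization.** Global convergence theorems for Jacobi-type methods, such as those of Li et al. (2018), concern convergence to stationary points. Points at which plane rotations stall were already discussed by Bunse-Gerstner et al. (1993). We know of no earlier spurious local minimizer for a commuting family. He and Kressner (2024) avoid the landscape by diagonalizing a random linear combination. That method solves our instances, so our results are about local search and do not imply computational hardness.

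**Paper organization.** Section 2 defines the problems, and Section 3 states the results. Section 4 describes the construction. The appendices contain all proofs.

**Notation.** We write $O(n)$ for the orthogonal group, $\circ$ for the entrywise product, and $W_i$ for row $i$ of $W$, viewed as a column vector. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The matrix $\Delta_S$ agrees with $\Delta$ on the positions in $S$ and is zero elsewhere. Expectations over finite sets are uniform.

## 2 Problem Setting

**Joint diagonalization.** Given commuting real symmetric $n\times n$ matrices $A_1,\dots,A_m$, we minimize
$$
\mathcal L(W)=\sum_{k=1}^m\sum_{i\ne j}(WA_kW^\top)_{ij}^2,\qquad W\in O(n).
$$
For the analysis we choose coordinates in which every $A_k$ is diagonal. The family is *identifiable* if no two coordinates have the same eigenvalue in every $A_k$. In that case $\mathcal L$ vanishes exactly at the signed permutations. With $K_{ab}=\sum_k(A_k)_{aa}(A_k)_{bb}$ and $B=W\circ W$, we have
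$$
\mathcal L(W)=\operatorname{tr}K-F_K(W),\qquad F_K(W):=\sum_{i}B_i^\top KB_i. \tag{1}
$$
A local optimizer is *spurious* if it is not global, and *nondegenerate* if its Riemannian Hessian is definite.

**Dictionary learning with dependent supports.** We observe an unknown rotation of $X=\omega\circ G$ and again take the rotation to be the identity. Here $G\sim\mathcal N(0,I_n)$ is independent of the support $\omega\in\{0,1\}^n$, and $\mathbb E\omega_a=\theta\in(0,1)$ for all $a$. Let $R$ be the correlation matrix of $\omega$. Conditioning on $\omega$ gives
$$
\mathbb E\|WX\|_4^4=3n\theta^2+3\theta(1-\theta)F_R(W). \tag{2}
$$
The covariance of $X$ is $\theta I$, so (2) is also the population varimax criterion up to a constant. Since $R$ is a Gram matrix, maximizing (2) is an instance of (1). It is identifiable when $R_{ab}<1$ for all $a\neq b$. We measure dependence by
$$
\rho(R)=\max_a\sum_{b\ne a}|R_{ab}|.
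$$

**Algorithms.** A *Jacobi step* picks two rows of $W$ and rotates them by the angle in $[-\pi/4,\pi/4]$ that minimizes $\mathcal L$. An *MSP step* (Zhai et al., 2020) replaces $W$ by the orthogonal polar factor of the Euclidean gradient of the $\ell_4$ objective. *Gradient flow* means Riemannian gradient flow on $O(n)$.

## 3 Main Results on Spurious Optima

Our first result shows that an exact and unique solution does not make the landscape benign.

**Theorem 1 (Spurious joint diagonalizers).** *Fix $\gamma\in(0,1/3)$. For infinitely many $n$ there is an identifiable family of at most $n^{2/3+\gamma}$ commuting orthogonal projections for which $\mathcal L$ has a nondegenerate local minimizer $W_\star$ with*
$$
\mathcal L(W_\star)\ge\big(1-n^{-2/3+\gamma}\big)\sum_k\|A_k\|_F^2,
\qquad
\max_{i,a}(W_\star)_{ia}^2\le n^{-1+\gamma}.
$$

Every $W\in O(n)$ has $\mathcal L(W)\le\sum_k\|A_k\|_F^2$ and $\max W_{ia}^2\ge1/n$. Thus $W_\star$ is close to the worst possible output in both loss and alignment.

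**Theorem 2 (The $\ell_4$ landscape under dependence).** *Let $\theta\in(0,1)$.*

- *(Summably small correlations) If $\rho(R)<1/6$, then every critical point of (2) other than a signed permutation has a direction of strictly positive curvature.*
- *(Failure near the i.i.d. model) Fix $\gamma\in(0,1/3)$. For infinitely many $n$ there is a support law with marginals $\theta$, within total variation distance $n^{-1/3+\gamma}$ of the i.i.d. law, with*
$$
0\le R_{ab}\le n^{-1/3+\gamma}\quad(a\ne b),\qquad \rho(R)\le n^\gamma,
$$
*for which the matrix $W_\star$ of Theorem 1 is a nondegenerate spurious local maximizer of (2).*

In particular, $1/6$ cannot be replaced by an arbitrarily large constant. We turn next to the consequences for algorithms.

**Proposition 1 (Stable traps).** *In the setting of Theorem 1, every neighborhood of $W_\star$ contains a smaller one from which the Jacobi method, with any order of pivots, never leaves the first. The same holds for MSP in the second part of Theorem 2. With $W_\star$ replaced by a nearby matrix, these conclusions persist under all sufficiently small symmetric perturbations of the $A_k$, and almost surely for the empirical $\ell_4$ objective at all sufficiently large sample sizes.*

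**Theorem 3 (Failure from a random start).** *There are absolute constants $m_0,n_0$ and $c>0$ with the following property. For every multiple $n$ of $n_0$, there is an identifiable family of $m_0$ commuting symmetric $n\times n$ matrices such that gradient flow from a Haar-random point satisfies*
$$
\mathbb P\big(\mathcal L(W(t))\to0\big)\le2e^{-cn}.
$$

Theorems 1 and 2 are proved in Appendices A and B. Proposition 1 and Theorem 3 are proved in Appendix C.

**Comparison with prior work.** The benign landscape of the entrywise $\ell_4$ norm (Liu et al., 2024–2026; Jin, 2026) is the case $\rho=0$ of Theorem 2, for which we claim no novelty. The convergence conjecture of Zhai et al. (2020) concerns the i.i.d. model and is not contradicted here. Bunse-Gerstner et al. (1993) treat pairs of matrices. Our examples need a large number of matrices, constant in Theorem 3, and leave the case of pairs open.

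## 4 Discussion on the Construction

### 4.1 When is a mixture of eigenvectors stable?

Each row of $W_\star$ will be a signed average of many eigenvectors. Perturbing such a row has two effects. Mass that leaves the support lowers $F_K$, while redistribution inside the support raises it.

**Lemma 1.** *Let $W\in O(n)$ have support $S$. Suppose that $BK$ equals a constant $h$ on $S$ and is at most $h-\kappa$ off $S$. Then $W$ is a critical point of $F_K$. For skew-symmetric $\Omega$, put $\Delta=W\Omega$ and $d_i=W_i\circ\Delta_i$. Then the entries of each $d_i$ sum to zero, and*
$$
\frac12\frac{d^2}{d\zeta^2}F_K(We^{\zeta\Omega})\Big|_{\zeta=0}
\le-2\kappa\|\Delta_{S^c}\|_F^2+4\sum_id_i^\top Kd_i. \tag{3}
$$

We therefore need two properties. Every tangent direction must place a constant fraction of its mass off the support. Also, $K$ must be nearly blind to redistribution inside the support. We obtain both from an affine space of invertible matrices whose pairwise differences are all singular.

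### 4.2 A sparse orthogonal matrix from the cross product

Let $q$ be a power of two and $V=\mathbb F_q^3$. Let $\psi(z)=(-1)^{\operatorname{Tr}z}$, where $\operatorname{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$. For $t\in V$ define
$$
[t]=\begin{pmatrix}0&t_3&t_2\\t_3&0&t_1\\t_2&t_1&0\end{pmatrix},
\qquad
M_t=\begin{pmatrix}0&1&0\\0&0&0\\0&0&1\end{pmatrix}+[t].
$$
We have $[t]v=[v]t$. For $t\ne0$, the matrix $[t]$ has kernel $\mathbb F_qt$ and image $t^\perp$. Direct computation gives
$$
v^\top M_tv=Q(v):=v_1v_2+v_3^2,\qquad \det M_t=t_1t_2+t_3^2+t_3.
$$
So $M_t$ is singular for at most a fraction $2/q$ of all $t$.

For $\xi,s,t\in V$, define a $V\times V$ real matrix by
$$
T_t^{\xi,s}(y,y')=\mathbf 1\{M_ty+M_{t+s}y'=\xi\}
$$
when $M_t$ and $M_{t+s}$ are both invertible. It is then a permutation matrix. Otherwise set $T_t^{\xi,s}=0$.

**Lemma 2.** *Fix $\gamma\in(0,1/3)$. For all sufficiently large $q$ there are $t_0\in V$ and an additive subgroup $\mathcal T\subset V$ of size $\tau\in[q^\gamma,2q^\gamma)$ such that:*

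1. *$M_t$ is invertible for every $t\in t_0+\mathcal T$;*
2. *$|\mathcal T\cap\ell^\perp|\le4$ for every nonzero $\ell\in V$;*
3. *$\mathbb E_{t\in t_0+\mathcal T}\,g^\top T_t^{\xi,s}g\ge-\frac12\|g\|^2$ for all $\xi,s\in V$ and $g\in\mathbb R^V$.*

Fix such a pair, and let $\widehat{\mathcal T}$ be the group of characters $\mathcal T\to\{\pm1\}$. Index rows and columns by $V\times\widehat{\mathcal T}$, so that $n=q^3\tau$. With $\chi_{x,y}(t)=\psi(x^\top[t]y)$, set
$$
(W_\star)_{(x,\alpha),(y,\beta)}
=q^{-3/2}\,\psi(x^\top M_{t_0}y)\,\mathbf 1\{\beta=\alpha\chi_{x,y}\}. \tag{4}
$$
Each row has exactly one nonzero entry for each $y$. Building weighing matrices from finite geometries is classical (see Berman, 1978). The property we need from this one is the following rigidity.

**Lemma 3.** *The matrix $W_\star$ is orthogonal. If $S$ is its support, every tangent vector $\Delta$ at $W_\star$ satisfies $\|\Delta_{S^c}\|_F^2\ge\frac14\|\Delta\|_F^2$.*

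### 4.3 The commuting family

For each $t\in\mathcal T\setminus\{0\}$, partition the columns $(y,\beta)$ according to the value of
$$
\big([t]y,\ \beta(t)\big).
$$
This gives $2q^2$ cells of size $q\tau/2$, which we call the *$t$-cells*. Our family consists of the coordinate projections onto all cells of all these partitions.

Within the support of a row, the $t$-cells register only sums along lines in direction $t$. By part 2 of Lemma 2, each nonconstant Fourier mode is visible to at most three of the $\tau-1$ partitions. A column outside the support is penalized by at least half of them. This imbalance makes the right side of (3) negative.

## 5 Conclusion

Exact commutativity and identifiability do not guarantee that local search finds a common eigenbasis. Likewise, the benign $\ell_4$ landscape does not extend to all nearly independent supports. Our examples have very large dimension, and the family in Theorem 3 uses widely separated scales. The smallest number of matrices that admits a spurious minimizer remains open, as does the behavior of typical families.

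## Appendix A: Proofs for Theorems 1 and 2

This appendix assumes Lemma 2, which is proved in Appendix B.

### A.1 Proof for Lemma 1

Let $W'=We^{\zeta\Omega}$ and $B'=W'\circ W'$. The rows of $B$ and $B'$ sum to one, so
$$
F_K(W')-F_K(W)
=-2\sum_{(i,a)\notin S}\big(h-(BK)_{ia}\big)B'_{ia}
+\sum_i(B'_i-B_i)^\top K(B'_i-B_i).
$$
Off $S$ we have $B'_{ia}=\zeta^2\Delta_{ia}^2+O(\zeta^3)$. Also $B'_i-B_i=2\zeta d_i+O(\zeta^2)$. Hence there is no linear term, and (3) follows. The entries of $d_i$ sum to $(W\Omega W^\top)_{ii}=0$. ∎

### A.2 Proof for Lemma 3

The vectors $c_u=q^{-3/2}(\psi(x\cdot u))_{x}$, for $u\in V$, form an orthonormal basis of $\mathbb R^V$. The vectors $\hat e_t=\tau^{-1/2}(\beta(t))_\beta$, for $t\in\mathcal T$, form one of $\mathbb R^{\widehat{\mathcal T}}$. By orthogonality of characters, the entry (4) equals
$$
q^{-3/2}\,\mathbb E_{t\in\mathcal T}\,\alpha(t)\beta(t)\psi(x^\top M_{t_0+t}y).
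$$
Therefore
$$
W_\star(e_y\otimes\hat e_t)=c_{M_{t_0+t}y}\otimes\hat e_t. \tag{5}
$$
By part 1 of Lemma 2, this maps an orthonormal basis onto another, so $W_\star$ is orthogonal.

Let $Z$ be supported on $S$. Its entries are those of $W_\star$ times a function of $(x,\alpha,y)$. Expanding this function in characters of $(x,\alpha)$ gives
$$
Z=\sum_{\xi\in V,\ s\in\mathcal T}D_{\xi,s}W_\star G_{\xi,s}.
$$
Here $D_{\xi,s}$ is diagonal with entries $\psi(x\cdot\xi)\alpha(s)$, and $G_{\xi,s}$ is diagonal with entries $g_{\xi,s}(y)$ for some $g_{\xi,s}\in\mathbb R^V$. Note that $D_{\xi,s}(c_u\otimes\hat e_t)=c_{u+\xi}\otimes\hat e_{t+s}$.

Write $N=W_\star^\top Z$ in the basis $e_y\otimes\hat e_t$. By (5), its entry in row $(y',t')$ and column $(y,t)$ is $g_{\xi,s}(y)$, where
$$
s=t+t',\qquad \xi=M_{t_0+t}y+M_{t_0+t'}y'.
$$
These expressions are symmetric in the two indices, so the transposed entry is $g_{\xi,s}(y')$. Part 3 of Lemma 2 now gives
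$$
\operatorname{tr}N^2=\sum_{\xi,s}\ \sum_{t\in t_0+\mathcal T}g_{\xi,s}^\top T_t^{\xi,s}g_{\xi,s}
\ge-\frac\tau2\sum_{\xi,s}\|g_{\xi,s}\|^2=-\frac12\|N\|_F^2.
$$
The skew part of $N$ thus has squared norm $\frac12(\|N\|_F^2-\operatorname{tr}N^2)\le\frac34\|Z\|_F^2$.

For a tangent vector $\Delta=W_\star\Omega$, take $Z=\Delta_S$. Then
$$
\|Z\|_F^2=\langle Z,\Delta\rangle=\langle N,\Omega\rangle\le\tfrac{\sqrt3}2\|Z\|_F\|\Delta\|_F,
$$
so $\|\Delta_S\|_F^2\le\frac34\|\Delta\|_F^2$. ∎

### A.3 Proof for Theorem 1 and the second part of Theorem 2

Let $H_{ab}$ be the fraction of $t\in\mathcal T\setminus\{0\}$ for which columns $a$ and $b$ share a $t$-cell. Put
$$
K_\epsilon=(1-\epsilon)I+\epsilon H,\qquad 40/q\le\epsilon\le1.
$$
We show that $W_\star$ is a nondegenerate local maximizer of $F_{K_\epsilon}$ for all large $q$.

**Cost of leaving the support.** Fix a row $i=(x,\alpha)$. Its support consists of the columns $(y,\beta_y)$, where $\beta_y(t)=\alpha(t)\psi(x^\top[t]y)$. This sign depends on $y$ only through $[t]y$. The $t$-cell of a column $(y,\beta)$ therefore contains $q$ support points if $\beta(t)=\beta_y(t)$, and none otherwise. Hence
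$$
(BH)_{i,(y,\beta)}=q^{-2}\,\mathbb P_{t\in\mathcal T\setminus\{0\}}\big(\beta(t)=\beta_y(t)\big). \tag{6}
$$
This equals $q^{-2}$ on $S$. Off $S$ it is at most $q^{-2}/2$, because distinct characters disagree on half of $\mathcal T$. Since $B$ is constant on $S$ and zero elsewhere, Lemma 1 applies to $K_\epsilon$ with $\kappa=\epsilon q^{-2}/2$.

**Gain inside the support.** View $d_i$ as a function of $y\in V$. It has mean zero, and $\sum_i\|d_i\|^2\le q^{-3}\|\Delta\|_F^2$. Let $\Pi_t$ average a function along lines in direction $t$. This is the orthogonal projection onto the span of the characters $\psi(\ell\cdot y)$ with $\ell\cdot t=0$. By part 2 of Lemma 2,
$$
d_i^\top Hd_i=q\,\mathbb E_{t\in\mathcal T\setminus\{0\}}\|\Pi_td_i\|^2\le\frac{3q}{\tau-1}\|d_i\|^2.
$$

**Curvature.** Take $q$ large enough that $\tau\ge97$. By Lemma 3, the right side of (3) is at most
$$
\Big(-\frac{\epsilon}{4q^2}+\frac{12\epsilon}{q^2(\tau-1)}+\frac4{q^3}\Big)\|\Delta\|_F^2
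\le\Big(-\frac{\epsilon}{8q^2}+\frac4{q^3}\Big)\|\Delta\|_F^2
\le-\frac{\|\Delta\|_F^2}{q^3}.
$$

**Theorem 1.** The $2q^2(\tau-1)$ projections of Section 4.3 have $K=(\tau-1)H$, which is the case $\epsilon=1$ up to scale.

Suppose $(y,\beta)$ and $(y',\beta')$ share a cell for every $t$. Then $\beta=\beta'$, and $y+y'$ is a multiple of every nonzero $t\in\mathcal T$. Since $\mathcal T$ lies in no plane, $y=y'$. The family is therefore identifiable.

By (6), $F_H(W_\star)=nq^{-2}$, while $\operatorname{tr}H=n$. So $\mathcal L(W_\star)=(1-q^{-2})\sum_k\|A_k\|_F^2$. The squared entries of $W_\star$ are at most $q^{-3}=\tau/n$. The stated bounds follow for large $q$ from $\tau\le2n^{\gamma/3}$.

**Theorem 2, second part.** Take $\epsilon=40/q$. With probability $1-\epsilon$, draw $\omega$ i.i.d. Bernoulli$(\theta)$. Otherwise draw a uniform $t\in\mathcal T\setminus\{0\}$ and switch on each $t$-cell independently with probability $\theta$.

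This law has marginals $\theta$, lies within distance $\epsilon$ of the i.i.d. law, and has $R=K_\epsilon$. Its off-diagonal correlations lie in $[0,\epsilon]$, so it is identifiable and $W_\star$ is spurious. Finally, $\epsilon\le n^{-1/3+\gamma}$ and $\rho(R)\le\epsilon q\tau/2=20\tau\le n^\gamma$ for large $q$. ∎

### A.4 Proof for the first part of Theorem 2

Let $W$ be a critical point other than a signed permutation. Call a row *mixed* if it contains no entry $\pm1$. Choose an entry $W_{ij}=z_0$ of largest magnitude in the mixed rows, and put $\mu=z_0^2\in(0,1)$. Column $j$ is supported on mixed rows. Write
$$
We_j=z_0e_i+\sqrt{1-\mu}\,u,\qquad W^\top e_i=z_0e_j+\sqrt{1-\mu}\,v,
$$
with unit vectors $u\perp e_i$ and $v\perp e_j$. Then $Wv=\sqrt{1-\mu}\,e_i-z_0u$. Thus $W=W(z_0)$ on the curve of orthogonal matrices
$$
W(z)=N+z(e_ie_j^\top-uv^\top)+\sqrt{1-z^2}\,(e_iv^\top+ue_j^\top),
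$$
where $N$ is a partial isometry from $\{e_j,v\}^\perp$ onto $\{e_i,u\}^\perp$.

Put $a=e_i-u\circ u$ and $b=e_j-v\circ v$. Row $i$ and column $j$ of $N$ vanish, so $B(z)$ is quadratic in $z$, with $B''=2ab^\top$ and $B_i'=2zb$. Since $R\succeq0$,
$$
\frac{d^2}{dz^2}F_R(W(z))\Big|_{z_0}\ge4\,a^\top BRb+8\mu\,b^\top Rb.
$$
Write $\rho=\rho(R)$. We use three bounds.

- Maximality of $\mu$ gives $a^\top Bb\ge\mu-\mu-\mu=-\mu$.
- On mixed rows, the entries of $B(R-I)$ have magnitude at most $\rho\mu$. As $\|a\|_1=\|b\|_1=2$, we get $|a^\top B(R-I)b|\le4\rho\mu$.
- Since $R\succeq(1-\rho)I$ and $\|b\|\ge1$, we have $b^\top Rb\ge1-\rho$.

The second derivative is therefore at least $4\mu(1-6\rho)>0$. At a critical point it equals the Hessian in the direction $W'(z_0)$. ∎

## Appendix B: Proof for Lemma 2

We first average $T_t^{\xi,s}$ over all of $V$. We then pass to a small random affine subspace by the trace method. We repeatedly use Schur's bound: the norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum.

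### B.1 Auxiliary lemmas

Fix $\xi,s\in V$, and write $w(y)=[s]y+\xi$ and $v=y+y'$. Define
$$
\Gamma(y,y')=\mathbf 1\{Q(v)=v\cdot w(y)\}.
$$
With $\phi(y)=Q(y)+\xi\cdot y$ and $u=s+e_3$, the condition reads
$$
\phi(y)+\phi(y')=y'^\top[u]y, \tag{7}
$$
so $\Gamma$ is symmetric.

**Lemma 4.** *Each row of $\Gamma$ has at most $q^2+q$ ones, and at most $2q$ ones in any affine plane. Moreover, $\Gamma\succeq-(2q+4q^{3/2})I$.*

*Proof.* The equation $Q(v)=v\cdot w$ is equivalent to
$$
(v_1+w_2)(v_2+w_1)=v_3^2+w_3v_3+w_1w_2.
$$
Each $v_3$ gives $q-1$ solutions, except for at most two values that give $2q-1$. This proves the first bound.

The form $Q$ has no linear factor. The equation therefore has degree exactly two on every affine plane, and the Schwartz–Zippel lemma gives the second bound.

If $u=0$, then (7) is an equivalence relation and $\Gamma\succeq0$. Suppose $u\ne0$. Choose a linear map $p:V\to\mathbb F_q^2$ with kernel $\mathbb F_qu$ such that $y'^\top[u]y=\det(p(y),p(y'))$. Then $\Gamma(y,y')=\Gamma_0(\Phi(y),\Phi(y'))$, where
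$$
\Phi(y)=(p(y),\phi(y)),\qquad
\Gamma_0\big((p,z),(p',z')\big)=\mathbf 1\{z+z'=\det(p,p')\}.
$$
A Fourier transform in $z$ splits $\Gamma_0$ into the blocks $\psi(\lambda\det(p,p'))$, for $\lambda\in\mathbb F_q$. The block $\lambda=0$ is all ones. The others are symmetric Hadamard matrices of order $q^2$. Hence $\Gamma_0\succeq-qI$.

The fiber of $\Phi$ through $y$ consists of the points $y+\lambda u$ with
$$
\lambda^2Q(u)+\lambda\big(u^\top[e_3]y+\xi\cdot u\big)=0.
$$
Let $E$ be the set of $y$ for which both coefficients vanish. It is empty or an affine plane, because $Q(u)=0$ and $u\neq0$ imply $[e_3]u\ne0$. Fibers through points outside $E$ have size at most two.

Split a unit vector as $g=g_0+g_E$, supported off and on $E$ respectively. The fiber bound gives $g_0^\top\Gamma g_0\ge-2q$. By the first two claims, the submatrix of $\Gamma$ with columns in $E$ has norm at most $\sqrt{2q(q^2+q)}\le2q^{3/2}$. Thus
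$$
g^\top\Gamma g=g_0^\top\Gamma g_0+(2g_0+g_E)^\top\Gamma g_E\ge-2q-4q^{3/2}.\qquad∎
$$

**Lemma 5.** *Let $\widehat T(\eta)=\mathbb E_{t\in V}\,\psi(\eta\cdot t)T_t^{\xi,s}$. Then $\widehat T(0)$ is symmetric, and*
$$
\widehat T(0)\succeq-12q^{-1/2}I,\qquad \|\widehat T(\eta)\|\le7/q\quad\text{for }\eta\ne0.
$$

*Proof.* Drop the superscripts. Symmetry follows from $T_t^\top=T_{t+s}$. The equation defining $T_t$ can be written as $M_{t+s}v=w(y)$. Also, $T_t$ is a permutation matrix for all but a fraction $4/q$ of the $t$.

Each of these permutations fixes every $y$ with $w(y)=0$. On such coordinates, $\widehat T(\eta)$ is a multiple of the identity. The multiple is nonnegative for $\eta=0$ and has magnitude at most $4/q$ otherwise. It remains to consider the complementary invariant block $V'=\{y:w(y)\ne0\}$.

On $V'\times V'$, define $\widetilde T_t(y,y')=\mathbf 1\{M_{t+s}v=w(y)\}$ for every $t$, with no invertibility requirement. Its diagonal vanishes, and $\widetilde T_t\ge T_t$ entrywise. For $v\ne0$, the equation is $[v]t=w(y)+M_sv$. It is solvable exactly when $\Gamma(y,y')=1$, and its solutions then form a line in direction $v$. Therefore, on $V'$,
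$$
\mathbb E_t\widetilde T_t=q^{-2}(\Gamma-I),
$$
$$
\big|\mathbb E_t\psi(\eta\cdot t)\widetilde T_t(y,y')\big|
\le q^{-2}\,\Gamma(y,y')\,\mathbf 1\{\eta\cdot v=0\}. \tag{8}
$$

The matrix $\mathbb E_t(\widetilde T_t-T_t)$ is symmetric and entrywise nonnegative. By Lemma 4, its row sums are at most $(1+1/q)-(1-4/q)=5/q$. Replacing $\widetilde T_t$ by $T_t$ thus changes every Fourier coefficient by at most $5/q$ in norm.

For $\eta\ne0$, the right side of (8) is symmetric with row sums at most $2/q$. This gives the bound $7/q$. For $\eta=0$, Lemma 4 bounds the least eigenvalue below by
$$
-q^{-2}(2q+4q^{3/2}+1)-5/q\ge-12q^{-1/2}.\qquad∎
$$

**Lemma 6.** *Let $f$ map $V$ to symmetric $D\times D$ matrices. Suppose $\|f(t)\|\le2$ for all $t$, and every Fourier coefficient of $f$ has norm at most $\delta$. For independent uniform $t_0,u_1,\dots,u_r\in V$, put*
$$
Y=\mathbb E_{\sigma\in\mathbb F_2^r}f\Big(t_0+\sum_j\sigma_ju_j\Big).
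$$
*Then, for all positive integers $L$ and $k$,*
$$
\mathbb E\operatorname{tr}Y^L\le D\Big(|V|^k\delta^L+4^L2^{(L-r)k}\Big).
$$

*Proof.* Expand $Y^L$ as an average over $\sigma^1,\dots,\sigma^L\in\mathbb F_2^r$. Let $\nu$ be $L$ minus the rank of the vectors $(1,\sigma^l)$.

Suppose $\nu<k$, and expand each factor in its Fourier series. Averaging over $t_0,u_1,\dots,u_r$ removes every frequency tuple $(\eta_1,\dots,\eta_L)$ except those with
$$
\sum_l\eta_l=0,\qquad \sum_l\sigma_j^l\eta_l=0\quad\text{for all }j.
$$
There are $|V|^\nu$ such tuples, and each contributes at most $D\delta^L$ to the trace.

If $\nu\ge k$, then at least $k$ of the $\sigma^l$ lie in the affine span of their predecessors. Each such event has conditional probability at most $2^{L-r}$. This case therefore has probability at most $2^L2^{(L-r)k}$, and on it the trace is at most $D2^L$. ∎

### B.2 Choosing the subgroup

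Choose $r$ with $2^r\in[q^\gamma,2q^\gamma)$. Draw $t_0,u_1,\dots,u_r$ independently and uniformly from $V$, and let $\mathcal T$ be the $\mathbb F_2$-span of the $u_j$. We show that each property holds with probability tending to one as $q\to\infty$.

**Part 1.** Each point $t_0+\sum_j\sigma_ju_j$ is uniform. So the failure probability is at most $2^r\cdot2/q=o(1)$.

**Part 2.** Three linearly independent coefficient vectors in $\mathbb F_2^r$ give three independent uniform vectors in $V$. These are dependent over $\mathbb F_q$ with probability at most $3/q$. Since $\gamma<1/3$, the probability that this happens for some triple is at most $3\cdot2^{3r}/q=o(1)$.

Outside that event, the map $\sigma\mapsto\sum_j\sigma_ju_j$ is injective, so $\tau=2^r$. Also, $\mathcal T\cap\ell^\perp$ has $\mathbb F_2$-dimension at most two for every $\ell\neq0$.

**Part 3.** Apply Lemma 6 to
$$
f(t)=\bigoplus_{\xi,s\in V}\Big(\tfrac12\big(T_t^{\xi,s}+(T_t^{\xi,s})^\top\big)-\mathbb E_{t'\in V}T_{t'}^{\xi,s}\Big).
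$$
Here $D=q^9$, and Lemma 5 allows $\delta=7/q$. Take $k=\lceil10/\gamma\rceil$ and the even integer $L=4k+10$. Then $\mathbb E\operatorname{tr}Y^L=O_\gamma(1/q)$. By Markov's inequality, $\|Y\|\le1/4$ with probability $1-o(1)$. On this event, Lemma 5 gives
$$
\mathbb E_{t\in t_0+\mathcal T}\,g^\top T_t^{\xi,s}g
\ge-\big(\tfrac14+12q^{-1/2}\big)\|g\|^2\ge-\tfrac12\|g\|^2
$$
for all $\xi,s,g$, once $q$ is large. ∎

## Appendix C: Proofs for Proposition 1 and Theorem 3

### C.1 Proof for Proposition 1

Consider finitely many update maps that do not increase a continuous loss, and that fix a strict local minimizer $W_\star$ and are continuous there. Choose a small closed ball $\mathcal B$ on which $W_\star$ is the unique minimizer. Choose a concentric open ball $\mathcal B'\subset\mathcal B$ that every update maps into $\mathcal B$. If a trajectory starts in $\mathcal B'$ with loss below the minimum over $\mathcal B\setminus\mathcal B'$, it stays in $\mathcal B'$ by induction. We check these hypotheses for both methods.

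**Jacobi.** Along a rotation of two rows by an angle $\vartheta$, the loss has the form $c_0-c_1\cos4\vartheta-c_2\sin4\vartheta$, with coefficients continuous in $W$. At a nondegenerate local minimizer, $c_2=0<c_1$. So the optimal angle is continuous there and equals zero.

**MSP.** The $\ell_4$ objective is convex in $W$, and the polar factor maximizes its linearization over $O(n)$. Each step is therefore an ascent step. The Euclidean gradient is $12\,(B\,\mathbb E\omega\omega^\top)\circ W$. By (6), at $W_\star$ it is a positive multiple of $W_\star$. So the update fixes $W_\star$ and is continuous there.

**Persistence.** The objectives are polynomials whose coefficients depend continuously on the $A_k$, or on the fourth moments of the data. Empirical moments converge almost surely. By the implicit function theorem, each sufficiently close objective has a nearby nondegenerate local optimizer $W'$.

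The Jacobi argument applies at $W'$ unchanged. For MSP, criticality makes $W'^\top$ times the gradient symmetric, and continuity makes it positive definite. Hence the update fixes $W'$ and is continuous there. ∎

### C.2 Proof for Theorem 3

Fix one instance $A_1,\dots,A_{m_0-1}$ from Theorem 1, of dimension $n_0$ and with loss $\mathcal L_\star$. Choose a closed ball $\mathcal B$ about $W_\star$ on which $W_\star$ is the unique minimizer. Choose $\eta>0$ such that $\mathcal L_\star\ge\mathcal L_\star(W_\star)+2\eta$ on $\partial\mathcal B$. The open set
$$
\mathcal U=\{W\in\operatorname{int}\mathcal B:\mathcal L_\star(W)<\mathcal L_\star(W_\star)+\eta\}
$$
has Haar measure $\mu>0$.

For $n=Nn_0$, take the identifiable family
$$
A_0=\operatorname{diag}(1,\dots,N)\otimes I_{n_0},\qquad
\sqrt\epsilon\,I_N\otimes A_k\quad(1\le k<m_0).
$$
Write its loss as $\mathcal L_0+\epsilon\mathcal L_1$, where $\mathcal L_0$ comes from $A_0$.

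The zero set $\mathcal Z$ of $\mathcal L_0$ consists of the matrices whose rows each lie in a single block. It is a finite disjoint union of copies of $O(n_0)^N$, and on it $\mathcal L_1$ is the sum of the block losses. In a tubular neighborhood of $\mathcal Z$, let $d(W)$ be the distance to $\mathcal Z$, and let $\pi_j(W)\in O(n_0)$ be block $j$ of the nearest point. The constants $C,c'$ below may depend on $N$, but not on $\epsilon$.

**Step 1: the flow of $\mathcal L_0$ converges to $\mathcal Z$ almost surely.** Let $J=WA_0W^\top$. At a critical point, differentiating along plane rotations gives $J_{ij}(J_{ii}-J_{jj})=0$. If $J_{ij}\ne0$ for some $i\ne j$, rotating these rows by $\vartheta$ lowers $\mathcal L_0$ by $2J_{ij}^2\sin^22\vartheta$. So every critical point outside $\mathcal Z$ has a direction of negative curvature.

We use two standard results. Gradient trajectories of an analytic function on a compact analytic manifold converge (Łojasiewicz, 1984). For a $C^1$ diffeomorphism, the points whose orbits converge to a fixed point at which the derivative has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Applying the second result to the time-one map proves the claim.

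**Step 2: near $\mathcal Z$, a trapped block stays trapped.** At $W\in\mathcal Z$,
$$
\mathcal L_0(e^\Omega W)=\sum_{i,j}(J_{ii}-J_{jj})^2\Omega_{ij}^2+O(\|\Omega\|_F^3).
$$
The Hessian is thus positive definite in directions normal to $\mathcal Z$. Moreover, $\nabla\mathcal L_1$ is tangent to $\mathcal Z$. Indeed, the entries of $W(I_N\otimes A_k)W^\top$ between rows in different blocks vanish, and so does the derivative along any rotation of two such rows. Near $\mathcal Z$ we therefore have
$$
\mathcal L_0\asymp d^2,\qquad
\|\nabla\mathcal L_0\|^2\ge c'd^2,\qquad
|\langle\nabla\mathcal L_0,\nabla\mathcal L_1\rangle|\le Cd^2.
$$
For small $\epsilon$ and small $d(0)$, the full flow then satisfies $d(t)\le Cd(0)e^{-c't}$.

On $\mathcal Z$, the blocks follow their own gradient flows, so the time derivative of $\mathcal L_\star(\pi_j(W))$ is nonpositive there. By smoothness it is at most $Cd$ nearby. Its total increase is thus at most $Cd(0)$.

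Consequently there is $\delta>0$, independent of small $\epsilon$, with the following property. If $d<\delta$ and $\pi_j\in\mathcal U$ at some time, then $\pi_j$ never leaves $\mathcal B$. The limiting loss is then at least $\epsilon\mathcal L_\star(W_\star)>0$.

**Step 3: some block is trapped with high probability.** First take $\epsilon=0$. By Step 1, there is a time $t_1$ with
$$
\mathbb P\big(d(W(t_1))<\delta\big)\ge1-\tfrac12(1-\mu)^N.
$$
This flow commutes with right multiplication by $O(n_0)^N$, and the initial law is invariant under it. Conditional on $d<\delta$, the blocks $\pi_1,\dots,\pi_N$ are therefore independent and Haar distributed. So $W(t_1)$ lies in the open set
$$
\{W:\ d(W)<\delta\text{ and }\pi_j(W)\in\mathcal U\text{ for some }j\}
$$
with probability at least $1-\frac32(1-\mu)^N$.

The point $W(t_1)$ depends continuously on $\epsilon$. By Fatou's lemma, the same event has probability at least $1-2(1-\mu)^N$ for all sufficiently small $\epsilon>0$. Step 2 now proves the theorem with $c=\mu/n_0$. ∎
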